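# Sharp Thresholds for Equilibrium Existence in Battery Charging Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Home batteries that trade against posted prices compete for the same surplus energy and the same power lines. Krogmann, Lenzner, Skopalik and Sträubig (SAGT 2025) model this as a game in which an operator sets one price per time step and penalizes every trade that some maximum energy flow leaves unfulfilled. We ask when the operator can ensure that this game has a pure Nash equilibrium.

We find four consecutive thresholds on the number $T$ of time steps. Every price profile guarantees an equilibrium on all networks if and only if $T\le3$. Every strictly ascending profile does so if and only if $T\le4$, and some strictly ascending profile does so if and only if $T\le5$. Finally, every network has its own strictly ascending profile with an equilibrium if and only if $T\le6$. We determine exactly which strictly ascending profiles, and which four-step profiles, guarantee an equilibrium. For every other profile in these two classes, deciding existence is NP-hard.

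## 1 Introduction

A growing share of electricity storage belongs to households and is scheduled by software. A grid operator influences these batteries mainly through the prices it announces. Ascending prices are an obvious choice, because they reward every transfer of energy to a later time. To predict their effect, the operator needs the batteries to have a stable joint schedule.

The battery charging game of Krogmann et al. [9] captures this situation on a capacitated network. Each agent announces a schedule and is penalized unless every maximum flow carries it out. This rule seems to protect whoever uses a resource first, since an agent who duplicates an existing trade is penalized. However, an agent can take a competitor's supply in one time step and its demand in another, and use them for two separate deliveries. The maximum flow then prefers the newcomer, and the penalty falls on the competitor.

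We study when prices can keep such displacement from destroying all equilibria. For ascending prices, we answer this completely, both when prices are fixed in advance and when they may depend on the network.

### 1.1 Related Work

The closest work is [9], whose focus is social welfare. It shows that equilibria exist for $T=2$ and for uniform prices, under which all admissible schedules earn zero. It also presents a four-step instance with ascending prices as having no equilibrium (Theorem 5 of the arXiv version). That instance does have an equilibrium, which we give in Section 4. The statement of their theorem remains true, but ascending prices require a fifth time step.

Other recent work on strategic storage lets batteries influence the price [1,8]. There, the agents interact through the market price, whereas here they interact through the admissibility rule. Bertschinger, Hoefer and Schmand [2] obtain a similar contrast between guaranteed existence and NP-hardness in a different flow game.

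Our existence proofs ration the agents at fixed prices, an idea that goes back to Drèze [4]. The resulting allocations resemble the stable supply chains of Ostrovsky [10] and the stable flows of Fleiner [5], and we obtain them from Debreu's theorem [3]. Such allocations need not be Nash equilibria of the charging game. Our task is to find rationing priorities for which they are.

### 1.2 Our Contribution

Throughout, *ascending* means strictly increasing, and equilibria are pure. We call a price profile *safe* if every instance has a Nash equilibrium under it.

| Statement | Holds exactly for |
|---|---|
| Every profile is safe | $T\le3$ |
| Every ascending profile is safe | $T\le4$ |
| Some ascending profile is safe | $T\le5$ |
| Every instance has an equilibrium under some ascending profile | $T\le6$ |

For $T=4$, we characterize all safe profiles (Theorem 2). For $T=5$, an ascending profile is safe if and only if its first and last price increments are equal (Theorem 3). For $T=6$, the operator only needs to know the number of agents (Theorem 4). For $T\ge7$, one instance with 27 agents defeats all ascending profiles (Theorem 5). For each profile that we show to be unsafe, deciding existence is NP-hard (Theorem 6). All negative results hold with time-invariant capacities.

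Our main tool decomposes a deviation into chains, in which each displaced agent loses both a purchase and a sale. We then give agents with high priority as buyers low priority as sellers. After that, a chain can be profitable only if it contains a move that earns nothing or loses money.

## 2 Model and Preliminaries

**Network.** We use the model of [9]. A directed grid $H=(V,E)$ has a copy with node set $V_t$ for each time step $t\in[T]$. A source $x$ has an edge to each node with a supply, and each node with a demand has an edge to a sink $y$. The capacities of these edges are the supplies and demands. Each of the $n$ agents $b\in B$ is located at a node $v^b$ and owns battery nodes $b_1,\dots,b_T$, joined by battery edges $(b_t,b_{t+1})$. All capacities $\kappa$ are finite and may vary over time.

**Strategies.** A strategy is a vector $s_b\in\mathbb R^T$ whose *levels* $\ell_{b,t}=\sum_{z\le t}s_{b,z}$ satisfy $0\le \ell_{b,t}\le\kappa((b_t,b_{t+1}))$ for $t<T$. A profile $\mathbf s$ defines a network $G_{\mathbf s}$ by adding *transaction edges* of capacity $|s_{b,t}|$. These are the charging edge $(v^b_t,b_t)$ if $s_{b,t}>0$ and the discharging edge $(b_t,v^b_t)$ if $s_{b,t}<0$.

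**Admissibility and Payoffs.** Strategy $s_b$ is *admissible* in $\mathbf s$ if every maximum flow of $G_{\mathbf s}$ saturates all transaction edges of $b$. (Definition 1 of [9] says "transaction edge" but lists the battery edges. We follow its wording, as its examples do.) Given prices $\mathbf p\in\mathbb R^T$, agent $b$ has utility $-\sum_t s_{b,t}p_t$ if $s_b$ is admissible, and $-\infty$ otherwise. A profile is a *Nash equilibrium* if no agent can increase its utility unilaterally. The zero strategy is always admissible, so all strategies in an equilibrium are admissible.

**Price Increments.** We write $w_t=p_{t+1}-p_t$.

**Observation 1 (Mirroring).** *Reversing time and all edges, and exchanging supplies with demands, yields an equivalent game under the prices $-p_{T+1-t}$. This reverses the sequence of increments.*

## 3 Preliminary Observations

### 3.1 Plain Profiles

For each $t$, fix a minimum cut $(\{x\}\cup X_t,\;Y_t\cup\{y\})$ of the battery-free network on $V_t\cup\{x,y\}$. Its *cut edges* lead from the first part to the second, and its *back edges* lead from $Y_t$ to $X_t$. Let $X=\{x\}\cup\bigcup_tX_t$ and $Y=\{y\}\cup\bigcup_tY_t$.

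Agent $b$ is a *buyer* at $t$ if $v^b_t\in X_t$, and a *seller* otherwise. A strategy is *regular* if it sums to zero, charges only as a buyer and discharges only as a seller. We identify it with its *trades* $q_{b,t}=|s_{b,t}|$. The regular strategies of $b$ form a polytope $K_b$.

Let $P_t\subseteq\mathbb R^B_{\ge0}$ consist of the trade vectors that step $t$ supports. This means that some flow in step $t$ saturates all cut edges and avoids all back edges while buyers withdraw and sellers inject their trades. The set $P_t$ is a polytope containing $0$. It is closed under decreasing coordinates, since withdrawals are routed inside $X$ and injections inside $Y$. A profile is *plain* if $q_b\in K_b$ for all $b$ and $q_{\cdot,t}\in P_t$ for all $t$.

**Observation 2 (Plain Profiles Are Admissible).** *All strategies in a plain profile are admissible.*

*Proof.* Combine the flows of the individual steps with the battery levels. The resulting flow $f$ saturates all cut edges and transaction edges and avoids all back edges. It saturates every edge leaving $X$ and sends nothing into $X$, so $X$ is a minimum cut. Thus, every maximum flow saturates all charging edges and, by flow conservation, all discharging edges. ∎

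We fix such a flow $f$ and call it the flow of the profile.

The *move* $i\to j$ of agent $b$, for $i\ne j$, is the direction that increases $s_{b,i}$ and decreases $s_{b,j}$ at unit rate. Its *gain* is $p_j-p_i$. If $i<j$, it is *forward* and raises the levels $\ell_{b,i},\dots,\ell_{b,j-1}$. Otherwise, it is *backward* and lowers $\ell_{b,j},\dots,\ell_{b,i-1}$. In a plain profile, we use the following terms.

- A move is *feasible* if a small step along it stays in $K_b$.
- Agent $b$ can *expand* at $t$ if $q_{\cdot,t}+\delta\mathbf 1_b\in P_t$ for some $\delta>0$.
- Agent $b$ can *replace* agent $a$ at $t$ if $q_{\cdot,t}+\delta(\mathbf 1_b-\mathbf 1_a)\in P_t$ for some $\delta>0$.
- An end $t\in\{i,j\}$ of a move is *free* if the move lowers $q_{b,t}$ or $b$ can expand at $t$.

A plain profile is *locally optimal* if no feasible move has positive gain and two free ends. In particular, a plain profile of maximum total utility is locally optimal.

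### 3.2 Deviations

**Lemma 1 (Chain Decomposition).** *Let $\mathbf s$ be plain with flow $f$. Let $s'_b$, with levels $\ell'_t$, be admissible in $\mathbf s'=(s'_b,\mathbf s_{-b})$. Then $s'_b$ is regular, and $s'_b-s_b$ is a positive linear combination of chains. A chain is a sum of feasible moves $i_0\to j_0,\dots,i_r\to j_r$ of $b$, with $r\ge0$ victims $a_1,\dots,a_r\ne b$, and the following hold.*

- *(a) The moves of a chain span pairwise disjoint time intervals. They raise $\ell_{b,t}$ only if $\ell'_t>\ell_{b,t}$ and lower it only if $\ell'_t<\ell_{b,t}$.*
- *(b) The ends $i_0$ and $j_r$ are free.*
- *(c) Let $a=a_k$, $j=j_{k-1}$ and $i=i_k$. Both $s'_b$ and $s_a$ discharge at $j$ and charge at $i$, and the move $j\to i$ is feasible for $a$. The residual graph of $f$ has a path from $v^b_j$ to $v^a_j$ in $Y_j$ and one from $v^a_i$ to $v^b_i$ in $X_i$. In particular, $b$ can replace $a$ at both steps.*
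- *(d) If $i_k<j_{k-1}$, then there is a gap, that is, a step $g$ with $i_k<g<j_{k-1}-1$ and $\ell'_g=0$.*
- *(e) For all $a$ and $t$, the chains with a victim $a_k=a$ and $i_k\le t<j_{k-1}$ have total coefficient at most $\ell_{a,t}$.*

*Proof.* Let $f'$ be a maximum flow of $G_{\mathbf s'}$. It saturates the transaction edges of $b$, so $s'_b$ sums to zero.

*Step 1: Regularity.* Suppose that $s'_b$ does not charge from $X_t$. Then $f$ saturates every edge of $G_{\mathbf s'}$ that leaves $X_t$, and feeds these edges from $x$ inside $X_t$. Any smaller amounts can be fed in the same way. Decompose $f'$ into paths, discarding cycles. For each path meeting $X_t$, keep only the part from its last exit from $X_t$ onward, and feed these parts from $x$ inside $X_t$. This gives a maximum flow that enters $X_t$ only from $x$. Symmetrically, if $s'_b$ does not discharge into $Y_t$, we obtain a maximum flow that leaves $Y_t$ only to $y$.

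By admissibility, $s'_b$ therefore neither discharges into $X_t$ nor charges from $Y_t$, so it is regular. At each $t$, at least one of the two reroutings applies. It empties the back edges of that step and increases no flow in other steps. Hence, we may assume that $f'$ avoids all back edges.

*Step 2: Cycles.* Identify $x$ and $y$ as a root, and decompose the circulation $f'-f$ into simple cycles that change each edge in the same direction as $f'-f$. We view a cycle through the root as a path with ends in $\{x,y\}$. Cut edges and the transaction edges of other agents can only decrease, and back edges do not change. So a cycle can enter $Y$ only by an increased discharge of $b$, and leave $X$ only by an increased charge of $b$.

Maximality and admissibility give the following property.

> $(\ast)$ The residual graph of $f'$ has no $x$–$y$ path and no closed walk through a reversed transaction edge of $b$.

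In this residual graph, every node $b_t$ with $s'_{b,t}\ne0$ can reach $x$ and is reachable from $y$, by reversing a flow path through it.

A *retreat* is a passage of a cycle from $Y$ to $X$ along a decreased cut edge or through the battery of an agent $a\ne b$. Extend a retreat backward through $Y$ and forward through $X$. The extension starts at $y$, or at some $b_j$ with an increased discharge. It ends at $x$, or at some $b_i$ with an increased charge. Its reverse is a residual path of $f'$. A reverse from $x$ to $y$, from $x$ to $b_j$, or from $b_i$ to $y$ contradicts $(\ast)$. Thus, every retreat extends from some $b_j$ to some $b_i$.

Here $i\ne j$, because $b$ sells at $j$ and buys at $i$. So the retreat is not a cut edge, and passes through another battery. If $i<j$ and $\ell'_i,\dots,\ell'_{j-1}$ are all positive, then the reversed battery edges of $b$ close a walk that contradicts $(\ast)$. Since $\ell'_i>0$ and $\ell'_{j-1}>0$, this gives the gap in (d).

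*Step 3: Chains.* Consider a cycle that meets the battery of $b$. Each maximal stretch in this battery is a feasible move, and the stretches are disjoint. This gives (a). A connection between consecutive stretches that avoids the root changes the time step, so it is an extended retreat. The agent whose battery it uses is the victim. This gives (c) and (d).

If the cycle avoided the root, it would only increase transaction edges of $b$, and its reverse would contradict $(\ast)$. So it passes through the root. The parts before the first stretch and after the last contain no retreat. Hence, an increased charge at $i_0$ is fed from $x$ inside $X_{i_0}$, and an increased discharge at $j_r$ is routed to $y$ inside $Y_{j_r}$. This gives (b). Finally, each chain counted in (e) lowers the flow on $(a_t,a_{t+1})$, which is $\ell_{a,t}$ in $f$. ∎

The gain of a chain is the sum of the gains of its moves. A plain profile is thus a Nash equilibrium if no chain has positive gain. For chains without victims, local optimality ensures this.

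### 3.3 Priorities

To control the other chains, we give each agent a buying priority $\alpha_b$ and a selling priority $\beta_b$. These are positive continuous functions on $\prod_aK_a$. Let $\theta_{b,t}=\alpha_b$ if $b$ is a buyer at $t$, and $\theta_{b,t}=\beta_b$ otherwise. An end $t$ of a move of $b$ is *blocked* if it is not free and every agent $a$ whom $b$ can replace at $t$ has $\theta_{a,t}\ge\theta_{b,t}$.

**Lemma 2 (Rationing).** *For all prices and priorities, there is a plain profile in which every feasible move of positive gain has a blocked end. In particular, this profile is locally optimal.*

*Proof.* For $\eta>0$, consider an auxiliary game with one extra player per time step. Agent $b$ maximizes its payment over $q_b\in K_b$, subject to quotas $q_{b,t}\le c_{b,t}$. The player of step $t$ maximizes $\sum_b\theta_{b,t}(q)\,c_{b,t}$ over $c_{\cdot,t}\in P_t$, subject to $c_{b,t}\le q_{b,t}+\eta$.

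Debreu's theorem [3] gives an equilibrium if the strategy sets are polytopes, the payoffs are continuous and linear in the player's own variable, and the constrained sets are nonempty, compact, convex and vary continuously with the other players' choices. Our constrained sets contain $0$, and only their right-hand sides vary, so they vary continuously by Hoffman's bound [7]. Let $(q^\eta,c^\eta)$ be an equilibrium. Along a sequence $\eta\to0$, both components converge to the same plain profile $q$.

A direction that is feasible at a point of a polytope is feasible at all nearby points of that polytope. Hence, a feasible move of $b$ with positive gain at $q$ is feasible at $q^\eta$ for small $\eta$. It must be stopped by a quota, so it raises a coordinate with $q^\eta_{b,t}=c^\eta_{b,t}$. Along a subsequence, $t$ is fixed.

Suppose that $t$ is not blocked at $q$. Then $b$ can expand at $t$, or replace an agent of strictly lower priority. For small $\eta$, the same direction is feasible in $P_t$ at $c^\eta_{\cdot,t}$. It improves the objective of step $t$, and the bound $c_{b,t}\le q^\eta_{b,t}+\eta$ is slack. This is a contradiction. ∎

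**Lemma 3 (Opposite Priorities).** *In the profile of Lemma 2, suppose that every $a\ne b$ has $\alpha_a<\alpha_b$ or $\beta_a<\beta_b$. Then every chain of $b$ contains a move of non-positive gain.*

*Proof.* Otherwise, each move has a blocked end. Since $i_0$ is free, $j_0$ is blocked. If $j_{k-1}$ is blocked, then $\beta_{a_k}\ge\beta_b$ by (c), and hence $\alpha_{a_k}<\alpha_b$. So $i_k$ is not blocked, and $j_k$ is. By induction, $j_r$ is blocked, contradicting (b). ∎

Number the agents $1,\dots,n$. The *opposite priorities* $\alpha_b=b$ and $\beta_b=1/b$ satisfy the hypothesis for every agent.

### 3.4 An Unstable Instance

The instance $\Gamma_n$ adapts the two-hub network of [9, Fig. 4]. Each of its $n$ agents has a battery of capacity 2 and its own node $v^b$, with edges $(v^{\rm in},v^b)$ and $(v^b,v^{\rm out})$ of capacity 1. Supplies ($+$) and demands ($-$) are as follows. The four-step version omits the last column.

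| Step | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $v^{\rm in}$ | $+1$ | | | | |
| each $v^b$ | | $-1$ | $+1$ | | $-1$ |
| $v^{\rm out}$ | | | | $-1$ | |

**Lemma 4 (Equilibrium Non-Existence).** *Suppose that either*

- *$T=4$, $\;0<-w_3<\min(w_1,w_2)$ and $\gamma=w_1+w_3$, or*
- *$T=5$, $\mathbf p$ is ascending and $\gamma=w_1-w_4$.*

*If $n\gamma>p_4-p_1$, then $\Gamma_n$ has no Nash equilibrium.*

*Proof.* In both cases, $p_1<p_2<p_4$. No grid path joins two agents, so the admissible profiles are exactly the plain ones, with all agents buying at steps 1 and 3 and selling otherwise. All trades are at most 1, and the trades at steps 1 and 4 each sum to at most 1.

Consider an equilibrium. We have $\sum_bq_{b,1}=1$, since otherwise any agent improves by $1\to2$. For $T=4$, we have $q_{b,3}=0$, since otherwise $4\to3$ improves. For $T=5$, we have $q_{b,5}=1$. Otherwise, either $q_{b,3}<1$ and $3\to5$ improves, or $q_{b,4}>0$ and $4\to5$ improves. Hence
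$$q_{b,4}=q_{b,1}-q_{b,2}-\sigma_b,$$
where $\sigma_b=0$ for $T=4$ and $\sigma_b=1-q_{b,3}$ for $T=5$. If some agent has $q_{b,2}>0$ or $\sigma_b>0$, then the demand at step 4 is not exhausted, and this agent improves by $2\to4$ or $3\to4$, respectively. Thus, the strategies are $(h_b,0,0,-h_b)$ or $(h_b,0,1,-h_b,-1)$, with $\sum_bh_b=1$.

Let an agent with $h_b\le1/n$ deviate to $(1,-1,1,-1)$ or $(1,-1,1,-1,0)$. Its payment grows by $\gamma-h_b(p_4-p_1)>0$.

It remains to check admissibility. The usable supplies are those at $v^{\rm in}_1$ and $v^b_3$, and the usable demands are those at $v^b_2$ and $v^{\rm out}_4$. For $T=5$, every other agent can also use its own supply at step 3 and its own demand at step 5. Some flow exhausts all of these, so every maximum flow does. Serving $v^b_2$ saturates the first two transaction edges of $b$, and using the supply at $v^b_3$ saturates the other two. So the deviation is admissible, a contradiction. ∎

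We can also *place* $\Gamma_n$ on any increasing sequence of steps in a longer horizon, with no supply or demand at the other steps. No trade is admissible at those steps, so Lemma 4 applies to the selected prices.

## 4 Up to Four Time Steps

We begin with horizons that are too short for displacement.

**Theorem 1 ($T\le3$ Equilibrium Existence).** *For $T\le3$, every price profile is safe, and an equilibrium can be computed in polynomial time.*

*Proof.* By (a), a chain with $r$ victims needs $2r+2$ time steps, so no chain has a victim. A plain profile of maximum total utility is therefore an equilibrium. It can be found by linear programming. ∎

**Theorem 2 ($T=4$ Safe Profiles).** *A four-step price profile is unsafe if and only if*
$$0<-w_3<\min(w_1,w_2)\qquad\text{or}\qquad 0<-w_1<\min(w_2,w_3).$$
*In particular, every ascending four-step profile is safe.*

*Proof.* These profiles are unsafe by Lemma 4 and mirroring.

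For the converse, consider a chain with a victim. Its two moves span $\{1,2\}$ and $\{3,4\}$. If $i_1<j_0$, then (d) gives $(i_1,j_0)=(1,4)$. Otherwise, $(i_1,j_0)=(3,2)$, since no regular strategy discharges at step 1 or charges at step 4. In both cases, the moves are $1\to2$ and $3\to4$, and the gain is $w_1+w_3$.

Below, $\varepsilon>0$ is small enough to preserve all strict inequalities between prices. Local optimality for the perturbed prices then implies local optimality for $\mathbf p$. Up to mirroring, there are three cases.

*Case 1: $w_1+w_3\le0$.* Every locally optimal plain profile is an equilibrium.

*Case 2: $w_1,w_3\ge0$.* Apply Lemma 2 with opposite priorities and the prices $p_t+\varepsilon t$. Both moves have positive perturbed gain, so Lemma 3 excludes all chains with a victim.

*Case 3: $w_1>0>w_3$ and $w_2+w_3\le0$.* Take a plain profile of maximum total utility for the prices $\tilde p_t=p_t-\varepsilon t$. Suppose that a chain of $b$ has a victim $a$. If $(i_1,j_0)=(1,4)$, let $b$ take a small step along $1\to2$ and $a$ an equal step along $4\to1$. By (b) and (c), the profile stays plain, and the total utility grows at rate $\tilde p_2-\tilde p_4>0$. If $(i_1,j_0)=(3,2)$, then $a$ charges at step 3. Its move $4\to3$ is then feasible, has positive gain and lowers both trades. Either way, we contradict maximality, so no chain has a victim. ∎

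**Remark.** Theorem 2 covers the instance of [9, Fig. 4], whose prices are $(1,11,12,13)$. One equilibrium of that instance is
$$s_a=(1,-\tfrac12,0,-\tfrac12),\qquad s_c=(0,0,1,-1).$$
This profile is locally optimal, because the supply at step 1 and the demand at step 4 are exhausted, and $2\to3$ is infeasible for both agents. A chain with a victim would belong to $c$ and start with $3\to4$, but step 3 is not free for $c$. The deviation used in [9] would have $c$ charge $\frac32$ units at step 3, where only one unit can reach it.

## 5 More Than Four Time Steps

We now focus on ascending prices, where a move has positive gain exactly if it is forward.

**Observation 3 (Chains under Ascending Prices).** *In a locally optimal plain profile under ascending prices, every victim has $i_k<j_{k-1}$, so (d) applies. If a chain has one victim and gap $g$, then its first move lies in the steps after $g$, and its second move lies in the steps up to $g$.*

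*Proof.* If $j_{k-1}<i_k$, then the victim's move in (c) is forward and lowers both trades, contradicting local optimality. For the second claim, we have $i_1<g<j_0$. A backward first move has $i_0>j_0$, and a backward second move has $j_1<i_1$. A forward move cannot raise level $g$, by (a) and $\ell'_g=0$. ∎

### 5.1 Prices Fixed in Advance

**Theorem 3 ($T\ge5$ Safe Ascending Profiles).** *An ascending profile with $T\ge5$ is safe if and only if $T=5$ and $w_1=w_4$.*

*Proof.* If $w_1\ne w_4$, place $\Gamma_n$ or its mirror image on the first five steps, with $n$ large. If $w_1=w_4$ and $T\ge6$, place the mirror image on steps $1,2,3,4,6$, where the last increment $w_4+w_5$ exceeds the first. By Lemma 4, these instances have no equilibrium.

Now let $T=5$ and $w_1=w_4$, and apply Lemma 2 with opposite priorities. Every chain has at most one victim. A chain with a victim has gap 2 or 3 and, by Lemma 3, contains a backward move. If $g=2$, then its second move is $1\to2$. Its first move is thus backward with $j_0\ge4$, so it is $5\to4$. The gain is $w_1-w_4=0$. If $g=3$, then the moves are $4\to5$ and $2\to1$ by the same argument, and the gain is $w_4-w_1=0$. Hence, the profile is an equilibrium. ∎

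### 5.2 Prices Chosen for the Instance

With six steps, some chains with a backward move are profitable. They require an empty battery between steps 3 and 4. We make emptying it expensive and give priority to agents who store little at that time.

**Theorem 4 ($T=6$ Equilibrium Existence).** *Every six-step instance with $n$ agents has a Nash equilibrium under prices with increments $(1,1,4n,1,1)$.*

*Proof.* Partition the agents into three classes.

- $A_0$ contains every agent who is a buyer at 2 and a seller at 5, and every agent who is a seller at 3 and a buyer at 4. Set $\alpha_b=\beta_b=1+1/(1+\ell_{b,3})$.
- $A_+$ contains the remaining agents who are buyers at 5. Set $\alpha_b=b+2$ and $\beta_b=1/(b+2)$.
- $A_-$ contains all other agents. They are sellers at 5, and hence at 2. Set $\alpha_b=1/(b+2)$ and $\beta_b=b+2$.

Take the profile of Lemma 2. The hypothesis of Lemma 3 holds for all $b\notin A_0$. Consider an admissible deviation of an agent $b$.

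*Chains with two victims.* Here, (d) gives $j_0-i_1\ge3$ and $j_1-i_2\ge3$. With (a), this forces the moves $5\to6$, $3\to4$ and $1\to2$, and $\ell'_4=0<\ell'_5$. So $b$ is a buyer at 3 and at 5. Thus $b\notin A_0$, and Lemma 3 excludes the chain.

*Agents outside $A_0$.* By Lemma 3, a chain of positive gain would have one victim, one forward move and one backward move. If $g\in\{2,4\}$, then the forward move is $1\to2$ or $5\to6$, and the backward move cancels its gain of 1. If $g=3$, then the only candidates are $(6\to5,\,1\to3)$ and $(4\to6,\,2\to1)$. By (a) and (c), both have $\ell'_2>0$, $\ell'_3=0$ and $\ell'_4>0$. Then $b$ is a seller at 3 and a buyer at 4, so $b\in A_0$. Hence, agents outside $A_0$ cannot improve.

*Agents in $A_0$.* We may assume that some chain has a victim. We claim that 3 is a gap of every such chain. If $g=2$, then $b$ is a seller at 2, and if $g=4$, then $b$ is a buyer at 5. In both cases, $b\in A_0$ must be a seller at 3 and a buyer at 4. Then $\ell'_3\le\min(\ell'_2,\ell'_4)=0$. Moreover, $i_1\ne3$ and $j_0\ne4$, so $i_1\le2$ and $j_0\ge5$. This proves the claim. By Observation 3, these chains leave level 3 unchanged and have gain at most 4.

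Let $a$ be the victim of a chain with positive gain. If the first move is forward, then $j_0$ is blocked, so $\beta_a\ge\beta_b$. If it is backward, then $j_0=5$, so $a$ is a seller at 5. Either way, $a\notin A_+$. Likewise, the second move shows that $\alpha_a\ge\alpha_b$ or that $a$ is a buyer at 2, so $a\notin A_-$. Thus, $a\in A_0$. At least one move is forward, so the priority of $a$ is at least that of $b$, which means $\ell_{a,3}\le\ell_{b,3}$.

By (e), the chains with positive gain have total coefficient at most $(n-1)\ell_{b,3}$. Since $\ell'_3=0$, the chains that lower level 3 have total coefficient $\ell_{b,3}$. Each of them is a single backward move with gain at most $-4n$. The utility of $b$ therefore changes by at most
$$4(n-1)\ell_{b,3}-4n\,\ell_{b,3}\le0.\qquad ∎$$

With one more step, even full knowledge of the instance does not suffice.

**Theorem 5 ($T\ge7$ Equilibrium Non-Existence).** *For every $T\ge7$, there is an instance with 27 agents that has no Nash equilibrium under any ascending price profile.*

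*Proof.* Take three disjoint copies of the five-step instance $\Gamma_9$. Place the first on steps $1,4,5,6,7$, the second, mirrored, on steps $1,2,3,4,7$, and the third on steps $1,2,3,4,5$. Their parameters in Lemma 4 are
$$\gamma_1=w_1+w_2+w_3-w_6,\qquad \gamma_2=w_4+w_5+w_6-w_1,\qquad \gamma_3=w_1-w_4.$$
For every ascending profile,
$$3\gamma_1+4\gamma_2+2\gamma_3=w_1+3w_2+3w_3+2w_4+4w_5+w_6>p_7-p_1.$$
So $9\gamma_k>p_7-p_1$ for some $k$. By Lemma 4, that copy has no equilibrium, and neither does the union. ∎

On this instance, the ratios that define the prices of anarchy and stability in [9] are undefined for every ascending profile.

### 5.3 Computational Hardness

**Theorem 6 (Hardness of Equilibrium Existence).**

1. *For every fixed unsafe profile that is ascending or has four steps, deciding whether an instance has a Nash equilibrium is NP-hard.*
2. *For every $T\ge7$, it is NP-hard to distinguish instances with an equilibrium under all ascending profiles from instances with an equilibrium under none.*

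*Proof.* Let $F$ be a bipartite graph with sides $U$ and $Z$ and $m\ge1$ edges, and let $k_U\le|U|$ and $k_Z\le|Z|$. It is NP-hard to decide whether $F$ has a vertex cover with $k_U$ vertices in $U$ and $k_Z$ in $Z$. Indeed, the vertices outside a cover form a complete bipartite subgraph of the bipartite complement, so this generalizes Balanced Complete Bipartite Subgraph [6, GT24].

*Construction.* Let $L=(|U|+|Z|+1)m$. Give each $u\in U$ supply $L$ at step 1 and each $z\in Z$ demand $L$ at step 4. For each edge $uz$, add a copy of $\Gamma_n$. Replace its hub supply and hub demand by edges $(u,v^{\rm in})$ and $(v^{\rm out},z)$ of capacity 1.

Each vertex also gets a *guard*, an agent at a new node. The guard of $u$ has an edge from $u$ and an edge to a common node with demand $k_UL$ at step 2. The guard of $z$ has an edge from a common node with supply $k_ZL$ at step 1 and an edge to $z$. These edges and batteries have capacity $L$. As before, no grid path joins two agents. Guards of $U$ can only carry energy from step 1 to step 2, and guards of $Z$ from step 1 to step 4.

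*If a cover exists, there is an equilibrium whenever $p_1<\min(p_2,p_4)$.* Let the guards of the cover carry $L$ units each, and the other guards nothing. Complete this to a plain profile of maximum total utility. The result is locally optimal, because the guards' common supply and demand are exhausted.

Suppose that a chain of $b$ has a victim $a$. No grid edge carries flow at steps 3 and 5, so the residual paths in (c) do not exist there. With (d), this gives $i_1=1$, $j_0=4$ and $\ell'_2=0$. No agent of a copy trades at both steps 1 and 4, since a guard exhausts one endpoint of its edge. So $a$ is a guard of $Z$. At step 1, the only agents that residual grid paths from $a$ reach are guards of $Z$, so $b$ is one as well. But then $b$ cannot discharge at step 2, contradicting $\ell'_1>0=\ell'_2$. Thus, the profile is an equilibrium.

*If no cover exists, there is no equilibrium under the hypotheses of Lemma 4.* Suppose there is one. Call a vertex *covered* if its guard carries more than $L-m$ units. Since $(k_U+1)(L-m)\ge k_UL$, at most $k_U$ vertices of $U$ are covered. Likewise, at most $k_Z$ vertices of $Z$ are covered. So some edge $uz$ has no covered endpoint.

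The supply at $u$ and the demand at $z$ suffice for their guards and for one unit per adjacent copy. Whatever the agents in the copy of $uz$ play, its flow is therefore independent of the rest of the network and obeys exactly the constraints of $\Gamma_n$. These agents form an equilibrium of $\Gamma_n$, contradicting Lemma 4.

Claim 1 follows by choosing the constant $n$ large enough, and mirroring and placing the construction as in Theorems 2 and 3. Claim 2 follows by taking three copies of the construction with $n=9$, placed as in Theorem 5. ∎

## 6 Conclusion

Equilibria of battery charging games always exist for three time steps. Restricting to ascending prices, choosing these prices, and adapting them to the instance each extend this guarantee by exactly one step. From seven steps on, ascending prices cannot ensure an equilibrium, and recognizing the instances on which they can is NP-hard.

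It remains open which non-ascending profiles are safe for $T\ge5$, including those with separate peak and off-peak prices. Our proofs for ascending prices with four to six steps use a fixed point, and we do not know whether these equilibria can be computed in polynomial time. For longer horizons, it would be useful to know how closely equilibria can be approximated, and whether local prices restore their existence.

## References

1. Anunrojwong, J., Balseiro, S.R., Besbes, O., Xu, B.: Battery operations in electricity markets: Strategic behavior and distortions. arXiv:2406.18685 (2024)
2. Bertschinger, N., Hoefer, M., Schmand, D.: Flow allocation games. arXiv:1908.01714 (2019)
3. Debreu, G.: A social equilibrium existence theorem. Proc. Natl. Acad. Sci. USA 38(10), 886–893 (1952)
4. Drèze, J.H.: Existence of an exchange equilibrium under price rigidities. Int. Econ. Rev. 16(2), 301–320 (1975)
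5. Fleiner, T.: On stable matchings and flows. Algorithms 7(1), 1–14 (2014)
6. Garey, M.R., Johnson, D.S.: Computers and Intractability. W.H. Freeman (1979)
7. Hoffman, A.J.: On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. 49(4), 263–265 (1952)
8. Jiang, Z., Nie, X., Skoulakis, S.: The welfare gap of strategic storage: Universal bounds and price non-linearity. arXiv:2602.19660 (2026)
9. Krogmann, S., Lenzner, P., Skopalik, A., Sträubig, T.: Social welfare in battery charging games. In: SAGT 2025. LNCS, vol. 15953, pp. 63–80. Springer (2025). arXiv:2508.06320
10. Ostrovsky, M.: Stability in supply chain networks. Am. Econ. Rev. 98(3), 897–923 (2008)
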